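# Competition as Financial Market Control: How Many Speculators Prevent Manipulation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study asks how many competing speculators it takes to prevent market manipulation when there is no controller. The speculators are risk neutral, observe past prices, trade without position limits over a finite horizon, and value their final holdings at the fundamental value. Immediate price impact is linear. First, I attach to each market an index $\kappa$ such that a lone speculator can manipulate it if and only if $\kappa>1$. Second, I solve the $N$-speculator game in continuous time for arbitrary Lipschitz, path-dependent quote updating and momentum trading. The main result is a threshold at $\kappa=(N+1)^2/(4N)$. Below it, equilibrium trading vanishes with the order-flow noise. Above it, either there is no equilibrium or profits stay bounded away from zero as the noise vanishes. In discrete-time linear markets with $N\ge2$, the same bound makes no trade the outcome of the unique pure subgame perfect equilibrium, and the constant is best possible. In the market of Ohashi (2022), a fixed number of speculators suffices for all horizons if and only if the pricing rule belongs to his maximal set.

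*Journal of Economic Literature* Classification Numbers: G12, G14, C73, D43

## 1 Introduction

This study examines whether *competition among speculators* can do the work of a *market controller*. Ohashi (2022) asks whether a market with momentum traders can stop manipulation on its own. For a succession of two-period-lived speculators, he finds that it can do so only under a narrow range of pricing rules. He then adds a controller, such as a central bank, and restores viability on the *maximal set* $M=\{\lambda\le2\mu\}$, where $\lambda$ and $\mu$ are the permanent and immediate price impacts. His controller is committed to a feedback rule and has no payoff of its own. Long-lived speculators, noise, and the controller's budget are left open.

I remove the controller and let $N$ long-lived, risk-neutral speculators trade side by side over a finite horizon. They observe past prices and face no position limits. Their final holdings are valued at the fundamental value, as in Kyle (1985) and De Long et al. (1990). A speculator who starts a trend bears its whole cost, while the gains are open to all his rivals. Those rivals may also profit from feeding the trend, so the net effect is not obvious.

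The answer depends on two numbers. One is a *manipulability index* $\kappa$, which exceeds 1 exactly when a lone speculator can manipulate the market (Proposition 1). The other is

$$c_N=\frac{(N+1)^2}{4N}.$$

There are three central results.

First, consider a discrete-time market with any linear pricing rule and any linear momentum rule, both possibly time dependent. If $N\ge2$ and $\kappa\le c_N$, there is exactly one subgame perfect equilibrium (SPE) among all pure strategies, and its outcome is no trade (Theorem 1). No larger constant has this property (Proposition 2).

Second, consider Ohashi's pricing and momentum rules, with momentum coefficient $\beta$. If $\lambda\le2\mu$, any $N\ge2+\frac92\beta\mu$ speculators prevent manipulation at every horizon. If $\lambda>2\mu$, no fixed number does (Theorem 2). Competition thus attains exactly the maximal set. It needs no commitment and no public funds, because every reaction to a manipulation attempt maximizes the reacting trader's profit.

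Third, the constant $c_N$ is the threshold for *each individual market* in continuous time (Theorem 3). Immediate impact remains linear, but quotes and momentum orders may be arbitrary Lipschitz functionals of the past, and the order flow is noisy. Among feedback strategies of at most linear growth, there is at most one Nash equilibrium (NE), and I give it in closed form. If $\kappa<c_N$, it exists and trading vanishes with the noise. If $\kappa>c_N$, either it does not exist or its profits survive as the noise vanishes. For $\kappa>1$, the critical number of speculators is therefore

$$N^*=\left(\sqrt\kappa+\sqrt{\kappa-1}\right)^2 .$$

These results concern a different notion of viability from the usual one. Huberman and Stanzl (2004), Gatheral (2010), and Lee (2026) test a price-impact model against a single trader. Jarrow (1992) and Ohashi (2011) show that such a trader can exploit price momentum. The single-trader test corresponds to $c_1=1$. A market that fails it may still be free of manipulation in equilibrium.

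Related studies of trading games address other questions. Abi Jaber et al. (2023) solve open-loop games for general linear kernels that are assumed nonnegative definite. Micheli et al. (2023) construct a linear closed-loop equilibrium with inventory costs for small immediate impact, and find it numerically close to the open-loop one. Here the distinction is decisive, since open-loop competition leaves the threshold at 1 for every $N$.

Several ingredients are known. The factor $1/c_N$ is the textbook ratio of Cournot profit to monopoly profit. Symmetric equilibria of other dynamic games reduce to one Bellman-type equation with an $N$-dependent coefficient (e.g., Georgiadis, 2015). I also use the weak formulation of stochastic games (Hamadène et al., 1997), the logarithmic transformation (Fleming, 1978), and its variational form (Föllmer, 1985; Boué and Dupuis, 1998; Lehec, 2013). To my knowledge, the resulting threshold for manipulation is new.

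## 2 The Model

One security is traded up to a finite date $T$. Its fundamental value is commonly known and equals the initial price. All prices $p$ are measured as deviations from this value.

Speculator $i\in\{1,\dots,N\}$ places real-valued market orders $x^i$, and $y=\sum_ix^i$. Momentum traders place orders $\xi$. The market system absorbs $q=y+\xi$ and sets the price. Speculator $i$'s payoff is

$$-\langle p,x^i\rangle,$$

where $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of $\mathbb R^T$ or $L^2[0,T]$. On a round trip, this is the cash profit considered by Huberman and Stanzl (2004). Without noise, a positive payoff can arise only from mispricing that the speculators have created, and I call this *manipulation*.

I study two classes of markets.

**Assumption 1 (market without noise).** *In periods $n=1,\dots,T$,*

$$p_n=\sum_{k\le n}G_{nk}q_k,\qquad \xi_n=\sum_{k<n}B_{nk}p_k,$$

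*where $G_{nn}>0$ and the other coefficients are arbitrary real numbers.*

In matrix form, $y=(G^{-1}-B)p$. Divide period-$n$ prices by $\sqrt{G_{nn}}$ and multiply period-$n$ orders by the same number. Payoffs are unchanged, and the market becomes

$$p_n=w_n+y_n,\qquad w=Ap, \tag{1}$$

with $A$ strictly lower triangular. I use these units throughout. The number $w_n$ is the price that would prevail if the speculators abstained in period $n$.

*Ohashi's market* has $G_{nn}=\mu>0$, $G_{nk}=\lambda>0$ for $k<n$, and $\xi_n=\beta(p_{n-1}-p_{n-2})$, where $\beta\ge0$ and $p_0=p_{-1}=0$. With $a=\lambda/\mu$ and $b=\beta\mu$,

$$A_{nk}=a(1-a)^{n-k-1}+b\,\mathbf 1_{\{n-k=1\}}-b\,\mathbf 1_{\{n-k=2\}},\qquad k<n. \tag{2}$$

For the second class, let $\Omega$ be the space of continuous paths on $[0,T]$ that start at zero, and write $z_t^*=\sup_{s\le t}|z_s|$.

**Assumption 2 (market with noise).** *For $t\in[0,T]$, orders are trading rates and*

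$$p_t=w_t(Z)+y_t,\qquad dZ_t=p_t\,dt+\varepsilon\,dW_t,\qquad Z_0=0, \tag{3}$$

*where $W$ is a Brownian motion and $\varepsilon>0$. The map $w:[0,T]\times\Omega\to\mathbb R$ is Borel and does not depend on $\varepsilon$. For some $L$, it satisfies*

$$w_t(0)=0,\qquad |w_t(z)-w_t(z')|\le L\,(z-z')^*_t .$$

To interpret (3), let the cumulative order flow be $Q_t=\int_0^tq_s\,ds+\varepsilon W_t$, and choose units so that $p_t=\tilde p_t+q_t$. Suppose that the quote $\tilde p$ and the momentum order $\xi$ are functionals of $Q$ with the properties required of $w$. Then $Z_t=Q_t+\int_0^t\tilde p_s\,ds$ is the cumulated transaction price, including the noise traders' immediate impact. By Picard iteration, $Q$ is a nonanticipative Lipschitz function of $Z$. Hence Assumption 2 holds with $w=\tilde p+\xi$.

This covers permanent impact $\tilde p=\lambda Q$. It also covers quotes and trend signals that are Lipschitz functions, vanishing at zero, of exponential moving averages of orders or prices.

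### 2.1 Definitions of the games

Under Assumption 1, the speculators move simultaneously in each period. A strategy is any function from histories of past orders to current orders. All equilibria are in pure strategies.

Under Assumption 2, the speculators observe $Z$, the coordinate process on $\Omega$. Let $\mathbb P$ be the measure under which $Z/\varepsilon$ is a Brownian motion, with expectation $\mathbb E$ and augmented filtration $(\mathcal F_t)$. A process $u$ is *admissible* if it is progressively measurable and $|u_t|\le K(1+Z_t^*)$ for some constant $K$. Processes that agree almost everywhere are identified. An admissible $u$ defines a measure $\mathbb P^u$, under which $Z$ has drift $u$, through the density

$$D^u=\exp\left(\frac1{\varepsilon^2}\int_0^Tu_t\,dZ_t-\frac{\|u\|^2}{2\varepsilon^2}\right).$$

A strategy is any admissible process. Given a profile, put $p=w(Z)+\sum_ix^i$. Speculator $i$'s expected payoff is $\pi^i=-\mathbb E^p\langle p,x^i\rangle$. When he deviates, his rivals keep their functionals of $Z$, so they react to the deviation through prices.

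**Definition 1.** *A market without noise is* SPE-viable *with $N$ speculators if an SPE exists and every SPE results in no trade. A market with noise is* NE-viable *with $N$ speculators if an NE exists for all small $\varepsilon$, and $\mathbb E^p\sum_i\|x^i\|^2\to0$ along equilibria as $\varepsilon\to0$.*

For a deterministic price path $\varphi$, let $w[\varphi]$ be the resulting path of $w$. It equals $A\varphi$ under Assumption 1. Under Assumption 2, it equals $w(\Phi)$ with $\Phi_t=\int_0^t\varphi_s\,ds$.

**Definition 2.** *The* manipulability index *and the* manipulation value *are*

$$\kappa=\sup_{\varphi\ne0}\frac{\langle\varphi,w[\varphi]\rangle}{\|\varphi\|^2},\qquad \Pi_N=\sup_\varphi\left\{\langle\varphi,w[\varphi]\rangle-c_N\|\varphi\|^2\right\}.$$

Thus $\Pi_N\ge0$, with equality if and only if $\kappa\le c_N$. The index is always finite. Under Assumption 1, it is the largest eigenvalue of $(A+A^\top)/2$. Under Assumption 2, $\kappa\le LT/2$, because $\langle\varphi,w[\varphi]\rangle\le\frac L2(\int_0^T|\varphi_t|\,dt)^2$.

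## 3 The Results without Noise

This section shows that competition can make no trade the only equilibrium outcome in a manipulable market.

### 3.1 The benchmark model

The benchmark is a market in which no rival reacts to a deviation.

**Proposition 1.** *Under Assumption 1, or under Assumption 2 with $\varepsilon$ set to zero, a lone speculator can obtain a positive payoff if and only if $\kappa>1$. If $N$ speculators commit to their order paths in advance, no trade is an NE if and only if $\kappa\le1$.*

**Proof.** The equation $y=\varphi-w[\varphi]$ is a bijection between order paths and price paths. This follows from triangularity in discrete time and from Picard iteration in continuous time. A speculator who trades alone earns $-\langle\varphi,y\rangle=\langle\varphi,w[\varphi]\rangle-\|\varphi\|^2$. Both statements follow. ∎

### 3.2 The present model

I now let the speculators respond to past prices.

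**Theorem 1.** *Under Assumption 1, suppose that $N\ge2$ and $\kappa\le c_N$. Then the game has a unique SPE. Its strategies are symmetric and linear in past prices, and its outcome is no trade. A speculator whose orders differ from the prescribed ones by $h_1,\dots,h_T$ earns at most $-\frac7{16}\|h\|^2$ against his rivals' equilibrium strategies.*

**Proof.** I prove the following claim by backward induction on $n$. Every subgame after period $n$ has a unique SPE. In it, each speculator's continuation payoff is the same nonnegative quadratic form $V_n(p_1,\dots,p_n)$. Moreover, there are constants $\gamma_l\ge c_N$ such that

$$NV_n(p_1,\dots,p_n)=\max_{p_{n+1},\dots,p_T}\ \sum_{l>n}\left(p_lw_l-\gamma_lp_l^2\right). \tag{4}$$

The claim holds for $n=T$ with $V_T=0$. Suppose that it holds for some $n\ge1$. Write

$$V_n=g_np_n^2+2\ell_np_n+V_n^0,$$

where $g_n\ge0$, and $\ell_n$ and $V^0_n\ge0$ are linear and quadratic forms in $p_1,\dots,p_{n-1}$.

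Evaluate (4) at $p_n=1$ with all earlier prices zero. Let $p$ be a maximizing path and $S=\sum_{l>n}p_l^2$. Then

$$Ng_n\le\langle p,Ap\rangle-c_NS\le\kappa(1+S)-c_NS\le c_N .$$

Because $N\ge2$, it follows that

$$g_n\le\left(\frac{N+1}{2N}\right)^2\le\frac9{16},\qquad \delta_n:=N+1-2Ng_n>0 .$$

In period $n$, speculator $i$ maximizes $-p_nx_n^i+V_n$ subject to (1). The coefficient of $(x^i_n)^2$ is $-(1-g_n)<0$. His first-order condition,

$$x_n^i=(2g_n-1)p_n+2\ell_n,$$

is therefore necessary and sufficient. Summing over $i$ gives a unique stage equilibrium. It is symmetric and satisfies

$$p_n=\frac{w_n+2N\ell_n}{\delta_n},\qquad V_{n-1}=V_n^0+(1-g_n)\left(\frac{w_n+2N\ell_n}{\delta_n}\right)^2. \tag{5}$$

Now define

$$\gamma_n=Ng_n+\frac{\delta_n^2}{4N(1-g_n)}=1+\frac{(N-1)^2}{4N(1-g_n)}.$$

Since $c_N=1+(N-1)^2/(4N)$ and $0\le g_n<1$, we have $\gamma_n\ge c_N$. Furthermore,

$$\max_{p_n}\left\{p_nw_n-\gamma_np_n^2+NV_n\right\}=NV_n^0+\frac{(w_n+2N\ell_n)^2}{4(\gamma_n-Ng_n)}=NV_{n-1}.$$

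This is (4) for $n-1$. The one-shot deviation principle completes the induction.

The strategies are linear, so all prices and orders are zero on the equilibrium path. If speculator $i$ deviates by $h_n$ in period $n$, then

$$-p_nx^i_n+V_n=V_{n-1}-(1-g_n)h_n^2 .$$

Summing over $n$, with $V_0=V_T=0$, gives the last statement. ∎

In particular, every nonzero round trip loses money. The constant in Theorem 1 cannot be raised.

**Proposition 2.** *For each $N\ge2$ and $\kappa'>c_N$, some market satisfying Assumption 1 has $\kappa<\kappa'$ and no SPE.*

**Proof.** See Appendix B.1. ∎

Ohashi's controller also brings prices back after a disturbance. Sufficiently many speculators do the same.

**Proposition 3.** *Under Assumption 1, let $\alpha$ bound the absolute row and column sums of $A$. Suppose that $N\ge2$ and $N+1\ge10\alpha$. If the first nonzero price is $p_k$ and the SPE is played thereafter, then*

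$$\sum_{n>k}|p_n|\le\frac{5\alpha}{2(N+1)}\,|p_k| .$$

**Proof.** See Appendix B.2. ∎

In Ohashi's market with $\lambda<2\mu$, Eq. (2) allows a choice of $\alpha$ that does not depend on $T$. The next result identifies the pricing rules of that market for which competition succeeds.

**Theorem 2.** *Consider Ohashi's market with the $N$ long-lived speculators of Section 2.*

1. *If $\lambda\le2\mu$ and $N\ge2+\frac92\beta\mu$, the market is SPE-viable for every $T$.*
2. *If $\lambda>2\mu$, then for each $N$ there is no SPE once $T$ is large enough.*
3. *If $N+1<\lambda/\mu+\beta\mu$, there is no SPE for any $T\ge2$.*

*Hence some number of speculators makes the market SPE-viable at all horizons if and only if $(\lambda,\mu)\in M$.*

**Proof.** For any price path, $\langle p,Ap\rangle-\|p\|^2=\langle p,\xi\rangle-\langle p,q\rangle$. If $a\le2$, then

$$\langle p,q\rangle=\left(1-\frac a2\right)\|q\|^2+\frac a2\Big(\sum_nq_n\Big)^2\ge0 .$$

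Parseval's identity gives

$$\langle p,\xi\rangle=b\sum_np_n(p_{n-1}-p_{n-2})\le b\,\|p\|^2\max_\omega(\cos\omega-\cos2\omega)=\frac{9b}8\|p\|^2 .$$

Thus $\kappa\le1+9b/8$. Since $c_N\ge1+(N-2)/4$, part 1 follows from Theorem 1.

For the other parts, I show that there is no SPE if $|A_{Tk}|>N+1$ for some $k<T$. In any SPE, each speculator earns $w_T^2/(N+1)^2$ in the last period, after every history. Fix a history before period $k$. The rivals' orders are determined by the history, so speculator 1 can produce $p_k=s$ and $p_n=0$ for $k<n<T$. If he then follows the equilibrium in period $T$, his continuation payoff is

$$\left(\frac{A_{Tk}^2}{(N+1)^2}-1\right)s^2+O(s)\qquad\text{as }s\to\infty .$$

This is unbounded, a contradiction. By (2), $A_{T1}=a(1-a)^{T-2}$ for $T\ge4$, and $A_{T,T-1}=a+b$. These give parts 2 and 3. ∎

As an example, take the Kyle-type rule $\lambda=\mu$ with $\beta\mu=1/2$. Then $y_n=p_n-\frac32p_{n-1}+\frac12p_{n-2}$, and as $T$ grows, $\kappa$ increases to

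$$\max_\omega\left(\tfrac32\cos\omega-\tfrac12\cos2\omega\right)=\tfrac{17}{16}.$$

A long cosine price wave at the maximizing frequency, stopped two periods before $T$, is generated by a profitable round trip. A lone speculator can scale it without limit. Because $17/16<c_2=9/8$, one rival is enough to stop him at every horizon.

## 4 The Results with Noise

This section determines the threshold for every market that satisfies Assumption 2. Fix $N\ge1$ and define

$$F=\int_0^Tw_t(Z)\,dZ_t,\qquad U_\varepsilon=2c_N\varepsilon^2\log\mathbb E\exp\left(\frac{F}{2c_N\varepsilon^2}\right)\in[0,\infty].$$

When $U_\varepsilon$ is finite, define a probability measure $\mathbb Q$ by

$$\frac{d\mathbb Q}{d\mathbb P}=\exp\left(\frac{F-U_\varepsilon}{2c_N\varepsilon^2}\right). \tag{6}$$

Let $\theta$ be the drift of $Z$ under $\mathbb Q$, that is, the unique process with $d\mathbb Q/d\mathbb P=D^\theta$. Appendix A states the standard facts about such changes of measure.

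**Proposition 4.** *Under Assumption 2, an NE exists if and only if $U_\varepsilon<\infty$ and $\theta$ is admissible. It is then unique and is given by*

$$p=\frac{N+1}{2N}\,\theta,\qquad x^i=\frac{p-w}{N},\qquad \pi^i=\frac{U_\varepsilon}N . \tag{7}$$

**Proof.** I first show that a profile is an NE if and only if there are constants $\pi^i$ such that

$$\pi^i=\|p\|^2-\int_0^T(x^i_t+p_t)\,dZ_t\quad\text{a.s. for each }i, \tag{8}$$

and that these constants are then the payoffs.

Take an NE. Under $\mathbb P^p$, the variable $\langle p,x^i\rangle$ has all moments. Martingale representation gives

$$-\langle p,x^i\rangle=\pi^i+\int_0^T\zeta_t\,(dZ_t-p_t\,dt). \tag{9}$$

By the Burkholder–Davis–Gundy inequality, $\|\zeta\|$ also has all moments.

Let speculator $i$ deviate to $x^i+h$ with $h$ bounded. The density $d\mathbb P^{p+h}/d\mathbb P^p$ has all moments, so $\mathbb E^{p+h}\|\zeta\|^2<\infty$. Taking expectations in (9) under $\mathbb P^{p+h}$ shows that his payoff is

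$$-\mathbb E^{p+h}\langle p+h,x^i+h\rangle=\pi^i+\mathbb E^{p+h}\langle h,\ \zeta-x^i-p-h\rangle .$$

Choose $h$ to be $(\zeta-x^i-p)/2$ truncated to $[-1,1]$. The gain is then at least $\mathbb E^{p+h}\|h\|^2$. Hence $h=0$ and $\zeta=x^i+p$, which turns (9) into (8).

Conversely, suppose that (8) holds, and let $h$ be any admissible process. Taking expectations in (8) under $\mathbb P^{p+h}$ yields

$$-\mathbb E^{p+h}\langle p+h,x^i+h\rangle=\pi^i-\mathbb E^{p+h}\|h\|^2 .$$

The profile is therefore an NE with payoffs $\pi^i$.

It remains to solve (8). Subtracting two of the equations shows that $\int(x^i-x^j)\,dZ$ is constant. It has mean zero under $\mathbb P$, so the Itô isometry gives $x^i=x^j$. Thus $x^i=(p-w)/N$.

Put $U=\sum_i\pi^i$ and $u=2Np/(N+1)$. Summing (8) gives

$$F-U=(N+1)\int_0^Tp_t\,dZ_t-N\|p\|^2=2c_N\left(\int_0^Tu_t\,dZ_t-\frac{\|u\|^2}2\right).$$

That is, $D^u=\exp\big((F-U)/(2c_N\varepsilon^2)\big)$. Since $u$ is admissible, $\mathbb ED^u=1$. Hence $U=U_\varepsilon$ and $u=\theta$.

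If $U_\varepsilon<\infty$ and $\theta$ is admissible, the same calculation in reverse shows that (7) satisfies (8). ∎

Proposition 4 links the game to the problem of a single fictitious trader. On any filtered probability space carrying a Brownian motion $W$, and for progressively measurable $u$ with $E\|u\|^2<\infty$, put

$$X^u_t=\int_0^tu_s\,ds+\varepsilon W_t,\qquad J(u)=E\left[\langle u,w(X^u)\rangle-c_N\|u\|^2\right].$$

**Lemma 1.** *Under Assumption 2, $J(u)\le U_\varepsilon$ for every such $u$.*

**Proof.** Let $u$ be bounded. Under the density $\exp(-\varepsilon^{-1}\int u\,dW-\|u\|^2/(2\varepsilon^2))$, the process $X^u$ has law $\mathbb P$. Therefore

$$\exp\left(\frac{U_\varepsilon}{2c_N\varepsilon^2}\right)=E\exp\left(\frac{\int w(X^u)\,dX^u}{2c_N\varepsilon^2}-\frac{\int u\,dW}{\varepsilon}-\frac{\|u\|^2}{2\varepsilon^2}\right).$$

Jensen's inequality gives the claim. Since $w$ is Lipschitz, $J$ is continuous in mean square, and the claim extends to all $u$. ∎

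For existence, I use the following growth condition: there are $\kappa_0<c_N$ and $C_0\ge0$ such that

$$\langle\varphi,w[\varphi]\rangle\le\kappa_0\|\varphi\|^2+C_0\qquad\text{for all }\varphi\in L^2[0,T]. \tag{10}$$

Condition (10) excludes only manipulation on an arbitrarily large scale. For example, it holds for every $N\ge2$ if momentum orders are bounded and the pricing rule by itself satisfies $\langle p,q\rangle\ge0$ on noiseless paths. In that case $\langle\varphi,w[\varphi]\rangle\le\|\varphi\|^2+\sqrt T\,\|\varphi\|\sup|\xi|$.

**Lemma 2.** *Under Assumption 2 and (10), $U_\varepsilon<\infty$. Moreover, $J(\theta)=U_\varepsilon$ on $(\Omega,\mathbb Q)$ with $W=(Z-\int\theta\,dt)/\varepsilon$. There is a constant $K$, independent of $\varepsilon$, such that*

$$\left(\mathbb E^{\mathbb Q}\|\theta\|^2\right)^{1/2}\le K\big(\varepsilon+\sqrt{C_0}\big),\qquad |\theta_t|\le K\big(Z_t^*+\varepsilon+\sqrt{C_0}\big)\quad\text{a.e.}$$

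**Proof.** See Appendix B.3. ∎

I can now state the main result.

**Theorem 3.** *Under Assumption 2, the following hold for each $N\ge1$.*

1. *If $\kappa<c_N$, the market is NE-viable. There is a unique NE for each $\varepsilon>0$, and*
$$\mathbb E^p\Big[\|p\|^2+\sum_i\|x^i\|^2\Big]\le K\varepsilon^2$$
*with $K$ independent of $\varepsilon$.*
2. *If $\kappa>c_N$, the market is not NE-viable. Along any sequence of equilibria with $\varepsilon\to0$,*
$$\liminf\sum_i\pi^i\ge\Pi_N>0 .$$
*If, in addition, $w$ is linear, there is no NE for any $\varepsilon>0$.*
3. *If (10) holds, there is a unique NE for each $\varepsilon>0$, and $\sum_i\pi^i\to\Pi_N$ as $\varepsilon\to0$. In this case, equilibrium profits vanish in the limit if and only if $\kappa\le c_N$.*

**Proof.** *Part 1.* Condition (10) holds with $\kappa_0=\kappa$ and $C_0=0$. Lemma 2 and Proposition 4 give a unique NE. By (7), both $|p_t|$ and $|x^i_t|$ are at most $K_1(Z_t^*+\varepsilon)$, with $K_1$ independent of $\varepsilon$. Under $\mathbb P^p$, Eq. (3) and Gronwall's inequality give

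$$Z_T^*\le\varepsilon\,(K_1T+W_T^*)\,e^{K_1T}.$$

Doob's inequality gives $\mathbb E^p(W_T^*)^2\le4T$, and the bound follows.

*Part 2.* Apply Lemma 1 to a deterministic path $\varphi$. The Lipschitz condition and Doob's inequality give

$$U_\varepsilon\ge\langle\varphi,w[\varphi]\rangle-c_N\|\varphi\|^2-2LT\varepsilon\|\varphi\| . \tag{11}$$

Hence $\liminf_{\varepsilon\to0}U_\varepsilon\ge\Pi_N$, and $\Pi_N>0$ because $\kappa>c_N$. By Proposition 4, $U_\varepsilon$ is the total payoff in any NE.

Suppose that the market were NE-viable. Then $\mathbb E^p\|y\|^2\to0$, and Gronwall's inequality applied to (3) would give $\mathbb E^p\|p\|^2\to0$. Thus $U_\varepsilon=-\mathbb E^p\langle p,y\rangle\to0$, a contradiction.

If $w$ is linear, choose $\varphi$ with $\langle\varphi,w[\varphi]\rangle>c_N\|\varphi\|^2$. Replace it by $s\varphi$ in (11) and let $s\to\infty$. Then $U_\varepsilon=\infty$, so there is no NE.

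*Part 3.* Existence and uniqueness follow from Lemma 2 and Proposition 4. Under $\mathbb Q$, the paths $Z$ and $\int\theta\,dt$ differ by $\varepsilon W$. Applying the definition of $\Pi_N$ path by path gives

$$U_\varepsilon=J(\theta)\le\Pi_N+L\sqrt T\,\varepsilon\,\mathbb E^{\mathbb Q}\big[\|\theta\|\,W_T^*\big]\le\Pi_N+2LTK\varepsilon\big(\varepsilon+\sqrt{C_0}\big).$$

Inequality (11) holds for any value of $\kappa$ and supplies the matching lower bound. ∎

Since $c_N$ increases with $N$, solving $c_N=\kappa$ gives the required number of speculators.

**Corollary 1.** *Under Assumption 2, let $\kappa>1$ and $N^*=(\sqrt\kappa+\sqrt{\kappa-1})^2$. The market is NE-viable if $N>N^*$ and is not NE-viable if $N<N^*$.*

The number $N^*$ lies between $4\kappa-3$ and $4\kappa-2$. Because $\kappa\le LT/2$, every market satisfying Assumption 2 becomes viable with finitely many speculators.

## 5 Concluding remarks

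This study finds that a market which one speculator can manipulate need not require a controller. In the continuous-time model, $N$ speculators who watch prices raise the tolerable index from $1$ to $(N+1)^2/(4N)$, whatever the Lipschitz rules for quotes and momentum orders. The effect relies on observation, since it disappears when orders are fixed in advance.

The results do not contradict Ohashi's negative findings, which concern two-period-lived speculators with unit orders over an infinite horizon. They show that the need for a controller depends on who the speculators are as well as on the pricing rule.

The analysis has limits. The speculators are identical and unconstrained, and immediate impact is linear. Final holdings are valued at the fundamental value, and compulsory liquidation would lead to a different game. With an infinite horizon, collusive equilibria may arise. In discrete time, $\kappa\le c_N$ is the best sufficient condition in terms of $\kappa$, but I do not claim that it is necessary for a particular market. In continuous time, I do not decide NE-viability at $\kappa=c_N$.

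## Appendix

### A Changes of measure

I use the following standard facts.

1. If $u$ is admissible, then $\mathbb ED^u=1$, and $(Z-\int u\,dt)/\varepsilon$ is a Brownian motion under $\mathbb P^u$ (Karatzas and Shreve, 1991, Theorem 3.5.1 and Corollary 3.5.16). By Gronwall's inequality, $Z_T^*$ has all moments under $\mathbb P^u$.
2. Any probability measure $\mathbb Q$ equivalent to $\mathbb P$ has density $D^\theta$ for a unique progressively measurable $\theta$ with $\|\theta\|<\infty$ a.s. The process $W=(Z-\int\theta\,dt)/\varepsilon$ is a $\mathbb Q$-Brownian motion. Every $\mathbb Q$-martingale is a constant plus a stochastic integral with respect to $W$ (Jacod and Shiryaev, 2003, Section III.5).
3. In that situation, $\mathbb E^{\mathbb Q}\log(d\mathbb Q/d\mathbb P)=\mathbb E^{\mathbb Q}\|\theta\|^2/(2\varepsilon^2)$, where both sides may be infinite (Föllmer, 1985; see also Lehec, 2013).

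### B Remaining proofs

#### B.1 Proof of Proposition 2

Let $\eta=(\kappa'-c_N)/2$. Choose a transcendental number $\rho$ with $0<\rho<\min\{\eta,\ \eta^3/(4Nc_N)\}$. Then choose $T$ such that

$$c_N+\eta<\rho(T-1)/2<\kappa' . \tag{A.1}$$

Set $A_{nk}=\rho$ for all $k<n$. This market is obtained from $G=I$ and $B=A$. Since $\langle p,Ap\rangle=\frac\rho2\big((\sum_np_n)^2-\|p\|^2\big)$, its index is $\kappa=\rho(T-1)/2<\kappa'$.

The derivation of (5), including uniqueness of the stage equilibrium, requires only $g_n<1$ and $\delta_n\ne0$. As long as these conditions hold, $V_n=g_n(p_1+\dots+p_n)^2$, where

$$g_T=0,\qquad g_{n-1}=g_n+(1-g_n)\frac{v_n^2}{\delta_n^2},\qquad v_n=\rho+2Ng_n .$$

Each $g_n$ is a rational function of $\rho$ with rational coefficients that vanishes at $\rho=0$. By transcendence, $g_n\ne1$ and $\delta_n\ne0$.

If the recursion reaches $g_n>1$ with $n\ge1$, the period-$n$ payoff is strictly convex in a speculator's own order, and there is no SPE. It therefore suffices to refute the supposition that $g_n<1$ for all $n\ge1$.

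If $\delta_n<0$, then $v_n>|\delta_n|$, and so $g_{n-1}>1$. Hence $0<\delta_n\le(N+1)(1-g_n)$ for all $n\ge2$. For these $n$, it follows that

$$v_{n-1}\ge v_n+\frac{v_n^2}{2c_N},\qquad \frac1{v_n}-\frac1{v_{n-1}}\ge\frac1{2c_N+v_n}.$$

Since $v_T=\rho$, the second inequality shows that at most $(2c_N+\eta)/\rho$ indices $n\ge2$ have $v_n\le\eta$. Since $v_1-v_T<2N$, the first shows that at most $4Nc_N/\eta^2<\eta/\rho$ of them have $v_n>\eta$. Thus $\rho(T-1)<2c_N+2\eta$, which contradicts (A.1). ∎

#### B.2 Proof of Proposition 3

Since $\kappa\le\alpha\le c_N$, Theorem 1 applies. Write the equilibrium price in (5) as $p_n=\sum_{k<n}R_{nk}p_k$. Iterating (5) gives

$$V_n=\sum_{l>n}(1-g_l)\Big(\sum_{k\le n}R_{lk}p_k\Big)^2 .$$

Hence, for $k<n$,

$$g_n=\sum_{l>n}(1-g_l)R_{ln}^2,\qquad \delta_nR_{nk}=A_{nk}+2N\sum_{l>n}(1-g_l)R_{ln}R_{lk}. \tag{A.2}$$

Let $r=2\alpha/(N+1)\le1/5$. Suppose that the submatrix of $R$ formed by the rows $l>m$ has absolute row and column sums at most $r$. This is vacuous for $m=T$. Then $g_n\le r^2$ for all $n\ge m$.

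Take absolute values in the second equation of (A.2), and sum either over $k$ or over $n\ge m$. The submatrix formed by the rows $n\ge m$ has absolute row and column sums at most

$$\frac{\alpha+2Nr^2}{N+1-2Nr^2}\le\frac{r/2+2r^2}{1-2r^2}\le r .$$

By induction, the bound holds for all of $R$.

The price path in the proposition is $p_k(I-R)^{-1}e_k$, where $e_k$ is the $k$th unit vector. Therefore $\sum_{n>k}|p_n|\le|p_k|\,r/(1-r)\le\frac54r|p_k|$. ∎

#### B.3 Proof of Lemma 2

For $\varphi\in L^2[0,T]$, $\Phi=\int\varphi\,dt$, and $z\in\Omega$, condition (10) and the Lipschitz condition imply

$$\langle\varphi,w(z)\rangle\le\kappa_0\|\varphi\|^2+C_0+L\sqrt T\,\|\varphi\|\,(z-\Phi)_T^* . \tag{A.3}$$

*Step 1: finiteness.* Choose $c$ with $\max\{\kappa_0,0\}<c<c_N$. For $m\ge1$, let $\mathbb Q_m$ have density proportional to $\exp\big((F\wedge m)/(2c\varepsilon^2)\big)$. Let $\theta^m$ and $W^m$ be its drift and Brownian motion.

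The density is bounded, so fact 3 gives $\mathbb E^{\mathbb Q_m}\|\theta^m\|^2<\infty$. Consequently, $\mathbb E^{\mathbb Q_m}F=\mathbb E^{\mathbb Q_m}\langle\theta^m,w(Z)\rangle$. By fact 3, (A.3), and Doob's inequality,

$$
\begin{aligned}
2c\varepsilon^2\log\mathbb E\exp\left(\frac{F\wedge m}{2c\varepsilon^2}\right)&=\mathbb E^{\mathbb Q_m}\left[F\wedge m-c\|\theta^m\|^2\right]\\
&\le\mathbb E^{\mathbb Q_m}\left[C_0+L\sqrt T\,\varepsilon\,(W^m)_T^*\|\theta^m\|-(c-\kappa_0)\|\theta^m\|^2\right]\\
&\le C_0+\frac{L^2T^2\varepsilon^2}{c-\kappa_0}.
\end{aligned}
$$

Monotone convergence gives $\mathbb E\exp(F/(2c\varepsilon^2))<\infty$. Thus $U_\varepsilon<\infty$, and the density (6) lies in $L^{c_N/c}(\mathbb P)$. Its entropy is therefore finite.

Fact 3 now yields $\mathbb E^{\mathbb Q}\|\theta\|^2<\infty$ and

$$U_\varepsilon=\mathbb E^{\mathbb Q}\left[F-c_N\|\theta\|^2\right]=J(\theta).$$

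By Lemma 1, $\theta$ maximizes $J$ on $(\Omega,(\mathcal F_t),\mathbb Q)$, where $X^\theta=Z$. All expectations $E$ below are taken under $\mathbb Q$.

*Step 2: a conditional bound.* Fix $t$ and $S\in\mathcal F_t$. Let $u$ equal zero on $(t,T]\times S$ and $\theta$ elsewhere. Then $X^u=Z$ outside $(t,T]\times S$. The inequality $J(u)\le J(\theta)$ holds for every such $S$, so

$$E\left[\int_t^T\big(\theta_sw_s(Z)-c_N\theta_s^2\big)\,ds\ \Big|\ \mathcal F_t\right]\ge0 .$$

Apply (A.3) with $\varphi=\theta\mathbf 1_{(t,T]}$ and $z=Z$. Here

$$(Z-\Phi)_T^*\le Z_t^*+\varepsilon\sup_{s\ge t}|W_s-W_t| .$$

Let $\sigma_t=\big(E[\int_t^T\theta_s^2\,ds\mid\mathcal F_t]\big)^{1/2}$, which is finite a.s. The Cauchy–Schwarz and Doob inequalities give

$$(c_N-\kappa_0)\,\sigma_t^2\le C_0+L\sqrt T\,\big(Z_t^*+2\varepsilon\sqrt T\big)\,\sigma_t .$$

Hence

$$\sigma_t\le K_2\big(Z_t^*+\varepsilon+\sqrt{C_0}\big), \tag{A.4}$$

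where $K_2$ depends only on $L$, $T$, and $c_N-\kappa_0$. The case $t=0$ is the first bound of the lemma.

*Step 3: a pointwise bound.* Let $h$ be bounded and progressively measurable, and let $\eta>0$. Since $X^{\theta+\eta h}=Z+\eta\int h\,dt$, the Lipschitz condition gives

$$0\ge J(\theta+\eta h)-J(\theta)\ge\eta\,E\left[\langle h,w(Z)-2c_N\theta\rangle-L\int_0^T|\theta_s|\int_0^s|h_t|\,dt\,ds\right]-O(\eta^2).$$

Divide by $\eta$ and let $\eta\to0$. Exchange the order of integration and condition on $\mathcal F_t$. By (A.4),

$$E\langle h,w(Z)-2c_N\theta\rangle\le L\sqrt T\,K_2\;E\int_0^T|h_t|\big(Z_t^*+\varepsilon+\sqrt{C_0}\big)\,dt .$$

Because $h$ is arbitrary,

$$|w_t(Z)-2c_N\theta_t|\le L\sqrt T\,K_2\big(Z_t^*+\varepsilon+\sqrt{C_0}\big)\quad\text{a.e.}$$

Together with $|w_t(Z)|\le LZ_t^*$, this proves the second bound. ∎

## References

1. Abi Jaber, E., Neuman, E., and Voß, M., 2023. Equilibrium in functional stochastic games with mean-field interaction. arXiv:2306.05433.
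2. Boué, M., and Dupuis, P., 1998. A variational representation for certain functionals of Brownian motion. Ann. Probab. 26, 1641–1659.
3. De Long, J. B., Shleifer, A., Summers, L. H., and Waldmann, R. J., 1990. Positive feedback investment strategies and destabilizing rational speculation. J. Finance 45, 379–395.
4. Fleming, W. H., 1978. Exit probabilities and optimal stochastic control. Appl. Math. Optim. 4, 329–346.
5. Föllmer, H., 1985. An entropy approach to the time reversal of diffusion processes. Lecture Notes in Control and Information Sciences 69, 156–163.
6. Gatheral, J., 2010. No-dynamic-arbitrage and market impact. Quant. Finance 10, 749–759.
7. Georgiadis, G., 2015. Projects and team dynamics. Rev. Econ. Stud. 82, 187–218.
8. Hamadène, S., Lepeltier, J.-P., and Peng, S., 1997. BSDEs with continuous coefficients and stochastic differential games. Pitman Research Notes in Mathematics 364, 115–128.
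9. Huberman, G., and Stanzl, W., 2004. Price manipulation and quasi-arbitrage. Econometrica 72, 1247–1275.
10. Jacod, J., and Shiryaev, A. N., 2003. *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, Berlin.
11. Jarrow, R. A., 1992. Market manipulation, bubbles, corners, and short squeezes. J. Financ. Quant. Anal. 27, 311–336.
12. Karatzas, I., and Shreve, S. E., 1991. *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, New York.
13. Kyle, A., 1985. Continuous auctions and insider trading. Econometrica 53, 1315–1335.
14. Lee, M., 2026. Price manipulation in nonlinear transient impact models: rigidity before memory and complete positivity after memory. arXiv:2609.02447.
15. Lehec, J., 2013. Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincaré Probab. Statist. 49, 885–899.
16. Micheli, A., Muhle-Karbe, J., and Neuman, E., 2023. Closed-loop Nash competition for liquidity. arXiv:2112.02961.
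17. Ohashi, Y., 2011. Price manipulation with positive feedback traders. Working paper.
18. Ohashi, Y., 2022. A model of financial market control. arXiv:2205.01260.
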